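# A Robust Cayley–Hamilton Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Cayley–Hamilton theorem, $d$ consecutive measurements determine the state of any observable linear system in dimension $d$. We ask how many are needed when each measurement is handed to an adversary with probability $\eta<1/2$, as in the robust Kalman filtering model of Chen, Koehler, Moitra and Yau. For failure probability $\delta$, the answer for the worst system is
$$\frac dI\Big(\ln\frac d\delta-\frac12\ln\ln\frac d\delta+O_\eta(1)\Big),\qquad I=-\ln\big(2\sqrt{\eta(1-\eta)}\big).$$
No system is harder than a cyclic shift of the coordinates by more than a constant number of cycles. The upper bound is attained in polynomial time, assumes nothing about stability or conditioning, and tolerates noise with constants that do not depend on the system. For invertible systems observable in $s$ steps, the leading $d$ becomes $s$, which is again tight for almost all $s$. The proof rests on a matrix concentration inequality that has the exact binomial tail in place of its Chernoff bound.

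## 1 Introduction

### 1.1 Background

Consider a linear dynamical system with known matrices $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{m\times d}$:
$$x^*_t=Ax^*_{t-1}+w^*_t,\qquad y^*_t=Bx^*_t+v^*_t .$$
It is *observable in $s$ steps* if $\mathcal O_s=\sum_{t<s}(A^t)^\top B^\top BA^t$ is nonsingular. In the absence of noise, $s$ measurements then determine the state. The Cayley–Hamilton theorem implies that a system that is observable at all is observable in $d$ steps, however unstable or badly conditioned it is.

Chen, Koehler, Moitra and Yau [CKMY22] studied filtering when a random $\eta$ fraction of the measurements is replaced by arbitrary values. They assume $\|A^j\|\le\rho$ for all $j$ and $\mathcal O_s\succeq\kappa s\,\mathrm{Id}$. They show that the squared error halves, up to noise, over each window of length
$$\max\big\{s,\ \widetilde\Theta\big(\kappa^{-2}\rho^{12}\|B\|^4\log(dT/\delta)\big)\big\},\tag{1}$$
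where $T$ is the horizon. This length is unbounded over systems of a given dimension, and the number of windows needed grows with the size of the initial state.

Two of their examples show how corruptions damage observability. In the *cycling system* [CKMY22, Appendix B.2], $A$ shifts the coordinates cyclically and $B$ reads the first one. It takes order $d\log d$ steps just to see every coordinate uncorrupted. In the second example [CKMY22, Appendix B.3], almost all the information about one direction sits in the first few measurements, and the adversary may control all of those. Their analysis is built around this second obstacle.

*Is the number of corrupted measurements needed to observe a system bounded in terms of its dimension alone? If so, which system is the worst?*

### 1.2 Our Results

**The Corruption Model.** Each time belongs to a hidden set $S$ independently with probability $\eta\in(0,1/2)$. We receive $y_t=y^*_t$ for $t\notin S$. For $t\in S$, an adversary who knows $S$ and the entire trajectory chooses $y_t$.

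**The Objective.** Suppose first that there is no noise. We say that *$T$ steps suffice* for $(A,B)$ if the following holds for all $R,\varepsilon>0$. Some estimator based on $y_0,\dots,y_{T-1}$ is within $\varepsilon$ of $x^*_T$ with probability at least $1-\delta$, for every $\|x^*_0\|\le R$ and every adversary. Throughout, $0<\delta\le1/2$ and
$$I=-\ln\big(2\sqrt{\eta(1-\eta)}\big),\qquad L=\ln(d/\delta),\qquad k_0=\frac{L-\frac12\ln L}{I}.$$

**Main Results.** The cycling system is the worst one, up to a constant number of cycles.

**Theorem 1.1.** *There is a constant $C_\eta$, depending only on $\eta$, such that:*

1. *For every observable system, any $T\ge(k_0+C_\eta)d$ steps suffice, with a polynomial-time estimator.*
2. *For the cycling system, no positive $T\le(k_0-C_\eta)d$ suffices, for any estimator.*

The same estimator tolerates noise. It turns the corrupted measurements into $d$ consecutive clean ones, and no condition number enters the error.

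**Theorem 1.2 (Informal, see Theorem 6.1).** *Let $A,B$ be arbitrary, and suppose $y_t=BA^tx^*_0+e_t$ for $t\notin S$. From $(k_0+C_\eta)d$ measurements, with probability $1-\delta$, the estimator recovers $BA^tx^*_0$ at each of $d$ consecutive times with squared error at most $8\sum_t\|e_t\|^2$, plus an arbitrarily small term.*

A system with several outputs may be observable in $s\ll d$ steps. Corruption then costs the same factor, and this factor depends on $d$ rather than on $s$.

**Theorem 1.3.** *If $A$ is invertible and the system is observable in $s$ steps, then any $T\ge(k_0+C_\eta)s$ steps suffice, with a polynomial-time estimator. Conversely, suppose $k_0^3\le s\le d/k_0$ and $\delta<e^{-1/\eta}/32$. Then for some such system, in which $A$ is a permutation matrix, no positive $T\le(k_0-C_\eta)s$ suffices.*

Chernoff bounds lose a factor of order $\sqrt{k_0}$ in the failure probability, and so cannot give the second-order term. We prove the following inequality instead.

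**Theorem 1.4 (see Theorem 4.1).** *Let $k\ge2$ be an integer, and let $0\preceq M_t\preceq\mathrm{Id}_d$ with $\sum_tM_t\preceq k\,\mathrm{Id}_d$. For every integer $a$,*
$$\Pr\Big[\lambda_{\max}\Big(\sum_{t\in S}M_t\Big)\ge a+1\Big]\le131\,d\,\Pr[\mathrm{Bin}(k,\eta)\ge a].$$

In Section 7 we return to the Gaussian model of [CKMY22]. We obtain a finite-memory filter whose error does not depend on the size of the initial state. We also reduce the factor $\kappa^{-2}\rho^{12}\|B\|^4$ in (1) to $\kappa^{-1}\rho^2\|B\|^2$, at the cost of multiplying the window by $O(\log 2\rho)$.

Our bounds are tight in the worst case over systems, and particular systems may need fewer measurements. We do not address the excess risk objective of [CKMY22].

### 1.3 Further Related Work

**Erasures and Attacks.** When $S$ is known, the problem becomes filtering with intermittent observations [SSF+04, PS13]. For invertible $A$ and scalar outputs, matroid sampling [Kar98] then gives an $O(d\log d)$ bound. Secure estimation [FTD14] concerns a fixed set of attacked sensors, and there Cayley–Hamilton shows that waiting longer than $d$ steps does not help. Outliers with unknown dynamics are studied in [KP14, CD20, CHWY26, RT26], either for a vanishing fraction of errors or under structural assumptions on the system.

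**Reweighting.** Rescaling measurements to equalize their leverage goes back at least to Forster [For02]. It was used for robust subspace recovery in [HM13], and for regression with randomly located outliers, from polynomially many i.i.d. samples, in [DPT21]. For noiseless invertible systems with scalar outputs, we expect that this rescaling together with $\ell_1$ row sampling [Tal90, CP15] gives the order $d\log d$ with an unspecified constant. Our contribution is the sharp bound, for all systems, with a noise guarantee free of system parameters.

The first half of Lemma 6.2 is the coherence-reducing reweighting of [CLM+15]. Its second half finds one good time and then translates it. That idea appears in adaptive denoising; see [Ost24, Proposition 2.2] and the references there. Our decoder is an explicit form of the sum-of-squares relaxation with a spectral constraint from [CKMY21, CKMY22].

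**The Missing Factor.** For scalar sums, the factor lost by Chernoff bounds was recovered in [Pin94, Tal95, Ben04]. We borrow from this literature the use of a cubic hinge in place of the exponential. We combine it with Stein's identity for the binomial law [Ehm91] and a trace inequality in the spirit of [MJC+14]. We have not found Theorem 1.4 in the literature on matrix concentration [Tro12].

**Roadmap.** Section 2 outlines the argument and Section 3 fixes conventions. Section 4 proves the matrix inequality. Section 5 gives the decoder, and Section 6 constructs its weights and proves the main theorems. Section 7 treats online filtering. The lower bounds are in Appendix A.

## 2 Technical Overview

**Majority Vote Between Matrices.** In $kd$ steps the cycling system shows each coordinate $k$ times, and the best estimator takes $d$ majority votes. For a general system we give measurement $t$ a weight $W_t$, and regard $M_t=(BA^t)^\top W_tBA^t$ as its vote. If the corrupted votes are a minority in every direction, that is, if $\sum_{t\in S}M_t\prec\frac12\sum_tM_t$, then a semidefinite program recovers the state. So we look for weights under which no measurement holds more than a $1/k$ share of the vote in any direction.

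**Fragile Directions Are a Boundary Effect.** Equal weights can fail, as the second example of [CKMY22] shows. However, lowering fewer than $(k+1)d$ weights always removes the large shares. In a window of that length, some measurement therefore keeps its full weight. By time invariance, every translate of this weight profile also has small shares, and so does the pointwise maximum of several translates. The result is a profile that equals one on an interval and tapers off at the two ends. This avoids splitting the state space into observable and unobservable parts.

**Why Cycling Is the Worst Case.** For the cycling system the normalized sum of corrupted votes is diagonal, with $\mathrm{Bin}(k,\eta)$ entries. In general, we show that a random eigenvalue of this sum satisfies Stein's identity for $\mathrm{Bin}(k,\eta)$ as an inequality. Testing it on hinge functions gives a three-term recurrence inequality, which the binomial law satisfies with equality. A maximum principle then compares the two tails.

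## 3 Preliminaries

### 3.1 Model

Write $H_t=BA^t$, $Q_t=H_t^\top H_t$, $\|x\|_M^2=x^\top Mx$ and $z_+=\max(z,0)$. Until Section 7 we assume only that
$$y_t=H_tx^*_0+e_t\qquad\text{for all }t\notin S,\ 0\le t<T.$$
The vectors $e_t$ are arbitrary. In Sections 5 and 6 the success event depends only on $S$ and the weights. On that event, the guarantees hold simultaneously for all initial states, noise vectors and corrupted values.

Inputs are rational. Polynomial time means polynomial in $T$ and in the bit length of the input, including accuracy parameters such as $R$ and $\varepsilon$.

### 3.2 Binomial Estimates

**Lemma 3.1.** *There is $C=C(\eta)\ge3$ such that, for $Y\sim\mathrm{Bin}(k,\eta)$:*

1. *If $k\ge k_0+C$, then $131\,d\Pr[Y\ge k/2-2]\le\delta$.*
2. *If $k$ is even and $2\le k\le k_0-C$, then $d\Pr[Y=k/2]>64\delta$.*

*Proof.* We have
$$\Pr[Y=j]=2^{-k}\binom kj\,e^{-Ik}\Big(\frac\eta{1-\eta}\Big)^{j-k/2}.$$
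The factor $2^{-k}\binom kj$ is at most $k^{-1/2}$, and it is at least $\frac12k^{-1/2}$ when $j=k/2$. Put
$$\Phi=de^{-Ik}/\sqrt k=\delta\,e^{-I(k-k_0)}\sqrt{L/k}.$$
Summing a geometric series gives $d\Pr[Y\ge k/2-2]=O_\eta(\Phi)$. For even $k$ we have $d\Pr[Y=k/2]\ge\Phi/2$. Since $L\ge\ln2$, we have $L/2\le Ik_0\le2L$. Thus $\Phi\le\delta e^{-IC}\sqrt{2I}$ in the first case and $\Phi\ge\delta e^{IC}\sqrt{I/2}$ in the second. Take $C$ large. ∎

From now on $C$ denotes this constant.

## 4 A Matrix Binomial Tail Bound

**Theorem 4.1.** *Let $k\ge2$ be an integer and $0<\eta\le1/2$. Let $M_t$ be finitely many symmetric $d\times d$ matrices with $0\preceq M_t\preceq\mathrm{Id}$ and $\sum_tM_t\preceq k\,\mathrm{Id}$. Let $X=\sum_tb_tM_t$, where the $b_t$ are independent $\mathrm{Ber}(\eta)$ variables, and let $Y\sim\mathrm{Bin}(k,\eta)$. For every integer $a$,*
$$\Pr[\lambda_{\max}(X)\ge a+1]\le131\,d\Pr[Y\ge a].$$

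Taking $k$ copies of each coordinate projection shows that this is optimal up to the constant and the shift by one.

We may assume $\sum_tM_t=k\,\mathrm{Id}$, since appending $k$ copies of $\mathrm{Id}-\frac1k\sum_tM_t$ only increases $X$. Let $\xi\in[0,k]$ be a uniformly random eigenvalue of $X$, so that $\mathbb Ef(\xi)=\frac1d\mathbb E\operatorname{tr}f(X)$. It suffices to prove $\Pr[\xi\ge a+1]\le131\Pr[Y\ge a]$. Since $M_t^2\preceq M_t$,
$$\mathbb E\xi=\eta k=\mathbb EY,\qquad\mathbb E\xi^2=\eta^2k^2+\frac{\eta(1-\eta)}d\sum_t\operatorname{tr}M_t^2\le\mathbb EY^2.\tag{2}$$

### 4.1 A Stein Inequality

Call $g\in C^1(\mathbb R)$ *admissible* if $g'$ is nonnegative and convex. Every function $(x-c)_+^2$ is admissible.

**Lemma 4.2.** *If $g$ is admissible, $V$ is symmetric and $0\preceq M\preceq\mathrm{Id}$, then $\operatorname{tr}[Mg(V+M-\mathrm{Id})]\le\operatorname{tr}[Mg(V)]$.*

*Proof.* Let $V_u=V-u(\mathrm{Id}-M)$, and work in an eigenbasis of $V_u$ with eigenvalues $\lambda_i$. Let $g_{ij}$ be the average of $g'$ over the segment from $\lambda_i$ to $\lambda_j$. The Daleckii–Krein formula [Bha97, Theorem V.3.3] says that the derivative of the matrix function $g$ at $V_u$ in a direction $E$ has entries $g_{ij}E_{ij}$. Therefore
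$$\frac{d}{du}\operatorname{tr}[Mg(V_u)]=-\sum_iM_{ii}\,g'(\lambda_i)+\sum_{i,j}M_{ij}^2\,g_{ij}.$$
Convexity of $g'$ gives $g_{ij}\le\frac12(g'(\lambda_i)+g'(\lambda_j))$. So the derivative is at most $-\sum_i(M-M^2)_{ii}\,g'(\lambda_i)\le0$. Integrate over $u\in[0,1]$. ∎

**Lemma 4.3.** *For admissible $g$,*
$$(1-\eta)\,\mathbb E[\xi\,g(\xi-1)]\le\eta\,\mathbb E[(k-\xi)\,g(\xi)].$$
*With $Y$ in place of $\xi$, equality holds for every function $g$.*

*Proof.* The matrix $X_t=X-b_tM_t$ is independent of $b_t$, and $k\,\mathrm{Id}-X=\sum_t(1-b_t)M_t$. Hence
$$\mathbb E\operatorname{tr}[Xg(X-\mathrm{Id})]=\eta\sum_t\mathbb E\operatorname{tr}[M_t\,g(X_t+M_t-\mathrm{Id})],$$
$$\mathbb E\operatorname{tr}[(k\,\mathrm{Id}-X)g(X)]=(1-\eta)\sum_t\mathbb E\operatorname{tr}[M_t\,g(X_t)].$$
Compare the sums term by term using Lemma 4.2. The variable $Y$ is the case $d=1$, $M_t=1$, in which the two sums coincide. ∎

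### 4.2 A Maximum Principle

For real $z$ let $\psi(z)=\sum_{i\ge1}(z-i)_+^2$. For integer $z$ let $\phi(z)=\frac13z(z+1)(z+2)$ if $z\ge0$, and $\phi(z)=0$ otherwise. For integers $c$ define
$$F(c)=\mathbb E\,\psi(\xi-c),\qquad G(c)=\mathbb E\,\phi(Y-c).$$

**Lemma 4.4.** *$F(c)\le G(c)$ for every integer $c\le k$.*

*Proof.* **The recurrence for $F$.** We have $\psi(z+1)-\psi(z)=z_+^2$. Comparison with an integral gives $3\psi(z)\le z_+^3$. It follows that
$$(z+2)(z-1)_+^2=(z-1)_+^3+3(z-1)_+^2\ge3\psi(z).$$
With $z=\xi-c$, these bounds give
$$(k-\xi)z_+^2\le(k-c)z_+^2-3\psi(z),\qquad\xi(z-1)_+^2\ge(c-2)(z-1)_+^2+3\psi(z).$$
Also $\mathbb Ez_+^2=F(c-1)-F(c)$ and $\mathbb E(z-1)_+^2=F(c)-F(c+1)$. Lemma 4.3 with $g(x)=(x-c)_+^2$ now yields
$$3F(c)\le\eta(k-c)\big(F(c-1)-F(c)\big)+(1-\eta)(c-2)\big(F(c+1)-F(c)\big).\tag{3}$$

**The recurrence for $G$.** Let $h(z)=\phi(z+1)-\phi(z)$. This equals $(z+1)(z+2)$ for $z\ge-1$ and is zero otherwise. For all integers $z$,
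$$z\,h(z)=(z+2)\,h(z-1)=3\phi(z).$$
The same calculation, with $Y$ and $g(x)=h(x-c)$, shows that $G$ satisfies (3) with equality.

**Boundary values.** Clearly $F(k)=G(k)=0$. Lemma 4.3 with $g(x)=x_+^2$, together with $\xi^3\ge\xi(\xi-1)_+^2$, gives $\mathbb E[\xi(\xi-1)_+^2]\le\eta k\,\mathbb E\xi^2$. So by (2),
$$3F(1)\le\mathbb E(\xi-1)_+^3\le\eta k\,\mathbb EY^2=\eta^2k^2\big(1+\eta(k-1)\big).$$
On the other hand, $3G(1)=\mathbb E[Y^3-Y]=\eta^2k(k-1)(3+\eta(k-2))$. Therefore
$$3G(1)-3F(1)\ge\eta^2k\big(2k-3-2\eta(k-1)\big)\ge0,$$
because $\eta\le1/2$ and $k\ge2$.

**Comparison.** The difference $D=F-G$ satisfies (3). Suppose its maximum on $\{1,\dots,k\}$ is positive. Then the maximum is attained at some $2\le c\le k-1$. There the left side of (3) is positive and the right side is not, which is a contradiction.

Finally let $c\le1$. By (2) and $Y-c+1\ge0$,
$$\mathbb E(\xi-c)_+^2\le\mathbb E(\xi-c+1)^2\le\mathbb E(Y-c+1)^2\le\mathbb E\,h(Y-c).$$
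This says that $D(c-1)\le D(c)$, which covers the remaining values of $c$. ∎

*Proof of Theorem 4.1.* The claim is trivial unless $1\le a\le k-1$. Let $P_j=\Pr[Y\ge j]$ and $r=P_{a+1}/P_a\in(0,1)$. The binomial mass function is log-concave, and hence so is its tail. Thus $P_j\le P_ar^{j-a}$ for all integers $j$. For an integer $u\ge0$ and $c=a-1-u$, this gives
$$G(c)=\sum_{i\ge0}(i+1)(i+2)P_{c+1+i}\le\frac{2P_a}{r^u(1-r)^3}.$$
If $\xi\ge a+1$, then $\psi(\xi-c)\ge\psi(u+2)\ge(u+1)^3/3$. By Markov's inequality and Lemma 4.4,
$$\Pr[\xi\ge a+1]\le\frac{6P_a}{r^u\big((u+1)(1-r)\big)^3}.$$
Choose $u=\lfloor r/(1-r)\rfloor$. Then $r^{-u}\le e^{u(1-r)/r}\le e$, and $(u+1)(1-r)\ge\max(r,1-r)\ge1/2$. The bound is at most $48e\,P_a<131P_a$. ∎

## 5 Decoding from Balanced Weights

Fix $\nu>0$ and $m\times m$ weight matrices $0\preceq W_t\preceq\mathrm{Id}$ for $0\le t<T$. Put
$$M_t=H_t^\top W_tH_t,\qquad\Lambda=\nu\,\mathrm{Id}+\sum_tM_t.$$
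We call the weights *$k$-balanced* if $kM_t\preceq\Lambda$ for every $t$.

**Theorem 5.1.** *Suppose the weights are $k$-balanced, and let $a\ge0$ be an integer with $\gamma:=\frac12-\frac{a+1}k>0$. With probability at least $1-131\,d\Pr[\mathrm{Bin}(k,\eta)\ge a]$, the output $\hat x$ of Program 1 satisfies*
$$\|\hat x-x^*_0\|_\Lambda^2\le\frac4\gamma\Big(\nu\|x^*_0\|^2+\sum_t\|e_t\|_{W_t}^2\Big).$$
*In particular, if $k\ge k_0+C$, the bound holds with probability $1-\delta$ for some $\gamma\ge1/(2k)$.*

### 5.1 Semidefinite Relaxation

Let $\bar x=(x,1)\in\mathbb R^{d+1}$. A polynomial $q$ of degree at most two can be written uniquely as $\bar x^\top Q\bar x$ with $Q$ symmetric. For a symmetric matrix $Z$, define $Z[q]=\operatorname{tr}(QZ)$. If $q\ge0$ on $\mathbb R^d$, then $Q\succeq0$. So every $Z\succeq0$ preserves pointwise inequalities between such polynomials.

**Program 1.** The variables are symmetric $(d+1)\times(d+1)$ matrices $Z,Z_0,\dots,Z_{T-1}$. The constraints are:

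1. *Normalization:* $Z[1]=1$.
2. *Each measurement is partly discarded:* $0\preceq Z_t\preceq Z$ for all $t$.
3. *The discarded part is at most half:* $\sum_tM_t\otimes Z_t\preceq\frac12\Lambda\otimes Z$.

The objective is to minimize
$$Z\big[\nu\|x\|^2\big]+\sum_t(Z-Z_t)\big[\|H_tx-y_t\|_{W_t}^2\big],$$
and the output is $\hat x=(Z[x_1],\dots,Z[x_d])$.

The program uses neither $\eta$ nor the noise level. The point $Z=\mathrm{Id}$, $Z_t=\mathrm{Id}/4$ is strictly feasible, and $\nu(\operatorname{tr}Z-1)$ is at most the objective. So the ellipsoid method finds a feasible point within $\beta$ of optimal in time polynomial in the input length and $\log(1/\beta)$. This adds $2\beta/\gamma$ to the bound of Theorem 5.1, and we suppress this term.

### 5.2 Feasibility and Error

*Proof of Theorem 5.1.* Apply Theorem 4.1 to the matrices $k\Lambda^{-1/2}M_t\Lambda^{-1/2}$. With the stated probability,
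$$\sum_{t\in S}M_t\preceq\big(\tfrac12-\gamma\big)\Lambda.\tag{4}$$
Assume (4), and let $\mathcal E=\nu\|x^*_0\|^2+\sum_{t\notin S}\|e_t\|_{W_t}^2$. The ground truth $Z=\bar x^*_0(\bar x^*_0)^\top$, $Z_t=\mathbf 1[t\in S]Z$ is feasible and has objective $\mathcal E$. Hence the optimum is at most $\mathcal E$.

Now let $(Z,Z_t)$ be optimal. Put $q=\|x-x^*_0\|_\Lambda^2$ and $q_t=\|x-x^*_0\|_{M_t}^2$. Let $v$ list the entries of the $d\times(d+1)$ matrix $(\mathrm{Id},-x^*_0)$ row by row. For any symmetric $M$ and $Z'$,
$$v^\top(M\otimes Z')v=Z'\big[\|x-x^*_0\|_M^2\big].$$
Constraint 3 therefore gives $\sum_tZ_t[q_t]\le\frac12Z[q]$. Decompose
$$Z[q]=\sum_{t\in S}Z[q_t]+\sum_{t\notin S}Z_t[q_t]+\Big(Z\big[\nu\|x-x^*_0\|^2\big]+\sum_{t\notin S}(Z-Z_t)[q_t]\Big).$$
The first sum is at most $(\frac12-\gamma)Z[q]$ by (4), and the second is at most $\frac12Z[q]$. For the last group, use $\|x-x^*_0\|^2\le2\|x\|^2+2\|x^*_0\|^2$ and, for $t\notin S$,
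$$q_t\le2\|H_tx-y_t\|_{W_t}^2+2\|e_t\|_{W_t}^2.$$
Since $(Z-Z_t)[1]\le1$, the group is at most twice the objective plus $2\mathcal E$. We conclude that $\gamma Z[q]\le4\mathcal E$.

By the Schur complement, $Z\succeq(\hat x,1)(\hat x,1)^\top$, so $q(\hat x)\le Z[q]$. For the last claim of the theorem, take $a=\lfloor(k-3)/2\rfloor\ge k/2-2$ and apply Lemma 3.1. ∎

## 6 Balancing an Arbitrary System

**Theorem 6.1.** *Let $A,B$ be arbitrary, and let $k\ge3$, $T\ge(k+1)d$ and $\nu>0$. In polynomial time one can compute an interval $J$ of $T-(k+1)d+1$ consecutive times, which does not depend on the measurements, and an estimate $\hat x$ with the following property. Put $\mathcal E=\nu\|x^*_0\|^2+\sum_t\|e_t\|^2$. For $a$ and $\gamma$ as in Theorem 5.1, and with the probability stated there,*
$$\sum_{t\in J}\|BA^t(\hat x-x^*_0)\|^2\le\frac{4\mathcal E}\gamma,\qquad\max_{t\in J}\|BA^t(\hat x-x^*_0)\|^2\le\frac{4\mathcal E}{\gamma k}.$$
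*In particular, if $k\ge k_0+C$, the maximum is at most $8\mathcal E$ with probability $1-\delta$.*

The running time is polynomial in $\log(1/\nu)$, so the term $\nu\|x^*_0\|^2$ can be made exponentially small.

### 6.1 Tapering

**Lemma 6.2.** *In the setting of Theorem 6.1, one can compute in polynomial time $k$-balanced weights $W_t=\omega_t\mathrm{Id}$ such that $\omega_t=1$ on an interval $J$ of $T-(k+1)d+1$ times.*

*Proof.* Let $n=(k+1)d$ and $\nu'=\nu/\max_{0\le j\le T}\|A^j\|_F^2$. For $u\in[0,1]^n$ put $\Lambda_u=\nu'\mathrm{Id}+\sum_{i<n}u_iQ_i$. Start with every $u_i=1$. While some $i$ has $ku_iQ_i\not\preceq\Lambda_u$, multiply $u_i$ by $k/(k+1)$. A weight is lowered only when $ku_i\|Q_i\|>\nu'$, so the process stops after polynomially many steps. Let $u$ be the final vector.

Suppose $u_i$ was lowered at least once, and consider the last time this happened. The matrix $\Lambda_u$ only decreases during the process, so the final values satisfy $(k+1)u_iQ_i\not\preceq\Lambda_u$. Hence $\operatorname{tr}(u_iQ_i\Lambda_u^{-1})>1/(k+1)$. The sum of these traces over all $n$ indices is at most $d$. So some index $t_0$ was never lowered, and $u_{t_0}=1$.

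Extend $u$ by zero outside $\{0,\dots,n-1\}$ and define
$$\omega_t=\max_{0\le j\le T-n}u_{t-j}.$$
Then $\omega_t=1$ on $J=\{t_0,\dots,t_0+T-n\}$. Fix $t$, and let $j$ attain the maximum. Since $Q_{i+j}=(A^j)^\top Q_iA^j$ and $u_i\le\omega_{i+j}$,
$$k\,\omega_tQ_t\preceq(A^j)^\top\Lambda_uA^j=\nu'(A^j)^\top A^j+\sum_{i<n}u_iQ_{i+j}\preceq\Lambda.\qquad∎$$

*Proof of Theorem 6.1.* Run Program 1 with these weights. We have $\sum_{t\in J}Q_t\preceq\Lambda$, and $Q_t\preceq\Lambda/k$ for each $t\in J$. Apply Theorem 5.1. ∎

### 6.2 Matrix Weights

**Lemma 6.3.** *Suppose $A$ is invertible, $\mathcal O_s\succ0$ and $T=(k+1)s$. One can compute in polynomial time weights that are $k$-balanced for every $\nu>0$ and satisfy $W_t\succeq\theta\,\mathrm{Id}$, where $\log(1/\theta)$ is polynomially bounded.*

*Proof.* We first prove existence, with some slack. Let $\Gamma=\sum_tM_t$ and $\epsilon=1/(4k+4)$, and start from $W_t=\mathrm{Id}$. While there are $t$ and $x$ with $(k+\frac12)\,x^\top M_tx>x^\top\Gamma x$, set $z=H_tx$ and update
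$$W_t\leftarrow W_t-\epsilon\,\frac{W_tzz^\top W_t}{z^\top W_tz}.$$
The new weight lies between $(1-\epsilon)W_t$ and $W_t$, and its determinant is multiplied by $1-\epsilon$. The matrix $\Gamma$ loses $\epsilon uu^\top$, where $u=M_tx/\sqrt{x^\top M_tx}$. By Cauchy–Schwarz,
$$u^\top\Gamma^{-1}u\ge\frac{(u^\top x)^2}{x^\top\Gamma x}>\frac1{k+1/2}.$$
So after $N$ updates, $\det\Gamma\le e^{-\epsilon N/(k+1/2)}\det\mathcal O_T$.

Split the times into $k+1$ consecutive blocks of length $s$. Block $j$ has Gram matrix $G_j=(A^{js})^\top\mathcal O_sA^{js}\succ0$. Some block $j$ has received at most $N/(k+1)$ updates. Let $\mathbf H$ stack its matrices $H_t$, and let $\mathbf W\preceq\mathrm{Id}$ be the block diagonal matrix of its weights. By Cauchy interlacing,
$$\det\Gamma\ge\det(\mathbf H^\top\mathbf W\mathbf H)\ge\det G_j\cdot\det\mathbf W\ge e^{-\epsilon N/(k+3/4)}\det G_j,$$
where the last step uses $-\ln(1-\epsilon)\le\epsilon/(1-\epsilon)$. Comparing the two bounds gives $N=O\big(k^3\log(\det\mathcal O_T/\min_j\det G_j)\big)$, which is polynomial.

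The process therefore ends with $(k+\frac12)M_t\preceq\Gamma$ and $W_t\succeq4\theta\,\mathrm{Id}$, for an explicit $\theta=2^{-\mathrm{poly}}$. Consider the convex set of weights with $kM_t\preceq\Gamma$ and $\theta\,\mathrm{Id}\preceq W_t\preceq\mathrm{Id}$ for all $t$. It contains a ball of radius $2^{-\mathrm{poly}}$ centered at one half of the weights just constructed. So the ellipsoid method finds a point in it. ∎

### 6.3 Putting Everything Together

*Proof of Theorems 1.1 and 1.3.* Take $C_\eta=C+5$. For the upper bounds, let $k=\lceil k_0+C\rceil$ and output $A^T\hat x$.

For Theorem 1.1 we have $T\ge(k+2)d$. So the interval of Theorem 6.1 contains $d$ consecutive times, starting at some $t_0$. With probability $1-\delta$,
$$\|A^{t_0}(\hat x-x^*_0)\|_{\mathcal O_d}^2\le8d\nu R^2.$$
By Cayley–Hamilton, $\mathcal O_d\succ0$. Hence
$$\|A^T\hat x-x^*_T\|^2\le8d\nu R^2\max_{j\le T}\|A^j\|^2\big/\lambda_{\min}(\mathcal O_d).$$
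For Theorem 1.3, apply Lemma 6.3 and Theorem 5.1 to the first $(k+1)s$ measurements. With probability $1-\delta$, this gives $\theta\|\hat x-x^*_0\|_{\mathcal O_s}^2\le8k\nu R^2$. In both cases, a value of $\nu$ with polynomial bit length makes the error at time $T$ at most $\varepsilon$.

For the lower bounds, let $k$ be the largest even integer with $k\le k_0-C$. The claims are vacuous unless $k_0>C_\eta$. In that case $k\ge4$ and $k-1\ge k_0-C_\eta$, and Lemmas A.1 and A.2 apply. ∎

## 7 Online Filtering

We now use the model of [CKMY22]. The initial state is $\mathcal N(0,R^2\mathrm{Id})$, the process noise is $\mathcal N(0,\sigma^2\mathrm{Id})$, and the observation noise is $\mathcal N(0,\tau^2\mathrm{Id})$, with $R,\sigma,\tau>0$. Assume $\|A^j\|\le\rho$ for all $j\ge0$ and $\mathcal O_s\succeq\kappa s\,\mathrm{Id}$.

Put $\chi=\rho^2\|B\|^2/\kappa$. Bounding the norm and trace of $\mathcal O_s$ shows that $\chi\ge\max(1,d/m)$. The window (1) is at least of order $\rho^8\chi^2\log(dT/\delta)$, and so is at least quadratic in $d$ for scalar outputs.

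For a window of length $n$, define
$$E_n=\tau^2\big(m+\log(n/\delta)\big)+n\rho^2\|B\|^2\sigma^2\big(d+\log(n/\delta)\big).$$
Index the window from zero, and let $\zeta_t=\sum_{j=1}^tA^{t-j}w^*_j$. Then $x^*_t=A^tx^*_0+\zeta_t$, so the model of Section 3.1 holds with $e_t=v^*_t+B\zeta_t$. The covariance of $\zeta_t$ is at most $n\rho^2\sigma^2\mathrm{Id}$. By Gaussian concentration, a union bound and $\chi\ge1$, with probability $1-\delta/2$,
$$\max_{t<n}\|e_t\|^2=O(E_n),\qquad\|\zeta_n\|^2=O(\rho^2E_n/\kappa).\tag{5}$$

### 7.1 A Finite-Memory Filter

**Theorem 7.1.** *Let $k=\lceil k_0+C\rceil$ and $n=(k+1)d+s$. For every time $i\ge n$, there is a polynomial-time estimate $\hat x_i$, based on $y_{i-n},\dots,y_{i-1}$, such that with probability $1-2\delta$,*
$$\|\hat x_i-x^*_i\|^2=O(\rho^2nE_n/\kappa).$$

*Proof.* Apply Theorem 6.1 to this window with $\nu=\tau^2/(d\rho^2(R^2+i\sigma^2))$. The state at the start of the window has covariance at most $\rho^2(R^2+i\sigma^2)\mathrm{Id}$. So with probability $1-\delta/2$ it contributes $O(E_n)$ to $\mathcal E$. Together with (5), this gives $\mathcal E=O(nE_n)$.

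Let $\Delta$ be the error in estimating that state. The interval $J$ contains $s$ consecutive times starting at some $t_0$, so $\kappa s\|A^{t_0}\Delta\|^2\le8s\mathcal E$. Thus $\|A^n\Delta\|^2\le8\rho^2\mathcal E/\kappa$. Output $A^n\hat x$ and use (5). ∎

Replacing $\delta$ by $\delta/T$ gives a causal confidence band for all times $n\le i\le T$. The band in [CKMY22, Section 4.5] contains a geometrically decaying term proportional to $R$. Here $R$ affects only the running time.

### 7.2 A Shorter Contraction Window

When $\chi$ and $s$ are much smaller than $d$, explicit weights give a shorter window.

**Theorem 7.2.** *There is $n=O_\eta\big((s+\chi\log(d/\delta))\log2\rho\big)$ with the following property. Given $y_0,\dots,y_{n-1}$ and any guess $x'$, one can compute $\hat x_n$ in polynomial time such that, with probability $1-2\delta$,*
$$\|\hat x_n-x^*_n\|^2\le\tfrac12\|x'-x^*_0\|^2+O_\eta(\rho^2E_n/\kappa).$$

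*Proof.* By subtracting $H_tx'$ from $y_t$, we may assume $x'=0$. Let $\gamma_0=(1-2\eta)/4$ and $a=\lfloor(\frac12-\gamma_0)k\rfloor-1$. By Hoeffding's inequality, for some $k=O_\eta(\log(d/\delta))$, Theorem 5.1 holds with probability $1-\delta$ and with $\gamma\ge\gamma_0$.

Take $N=\lceil\log_2(16\rho^2/\gamma_0)\rceil$ epochs of length $\ell=s\lceil2k\chi/s\rceil$, and let $n=N\ell$. Give the times in epoch $j\in\{1,\dots,N\}$ the weight $2^{j-N}\mathrm{Id}$, and set $\nu=2^{-N}\kappa\ell$.

A block of $s$ times starting at $i\le t$ has Gram matrix $(A^i)^\top\mathcal O_sA^i\succeq\kappa s\rho^{-2}(A^t)^\top A^t$. So for any epoch and any later time $t$,
$$\sum_{i\in\text{epoch}}Q_i\succeq\frac{\kappa\ell}{\rho^2}(A^t)^\top A^t\succeq2kQ_t.\tag{6}$$
Consecutive epochs differ in weight by a factor of two, so $kM_t\preceq\Lambda$ outside the first epoch. In the first epoch, $kM_t\preceq2^{1-N}k\chi\kappa\,\mathrm{Id}\preceq\nu\,\mathrm{Id}$. Thus the weights are $k$-balanced.

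The scalar weights sum to at most $2\ell$. Theorem 5.1, together with (6) for the last epoch, gives
$$\|A^n(\hat x-x^*_0)\|^2\le\frac{4\rho^2}{\gamma_0\kappa\ell}\Big(\nu\|x^*_0\|^2+2\ell\max_t\|e_t\|^2\Big)\le\frac14\|x^*_0\|^2+\frac{8\rho^2}{\gamma_0\kappa}\max_t\|e_t\|^2.$$
Output $A^n\hat x$ and use (5). ∎

## Appendix A: Examples That Attain the Bounds

In both examples $A$ is a permutation matrix, there is no noise, and $x^*_0$ is uniform on $\{\pm1\}^d$. An estimate within $1/2$ of $x^*_T$ then identifies $x^*_0$. So it is enough to give a randomized adversary against whom every estimator misidentifies $x^*_0$ with probability greater than $\delta$.

We need only treat the longest horizon in each lemma. An estimator can ignore later measurements, and the adversary can simulate later corruption times.

Throughout, $k$ is even, $4\le k\le k_0-C$, and $p=\Pr[\mathrm{Bin}(k,\eta)=k/2]$. By Lemma 3.1, $dp>64\delta$.

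### A.1 The Cycling System

**Lemma A.1.** *For the cycling system, no $T\le kd$ suffices.*

*Proof.* Let $T=kd$, and let the adversary negate every corrupted measurement. Each coordinate is then seen $k$ times, with independent sign flips of probability $\eta$. The probability of identifying $x^*_0$ is maximized by coordinatewise majority vote. These $d$ votes fail independently, each with probability at least $p/2$. So the success probability is at most $(1-p/2)^d<e^{-32\delta}<1-\delta$. ∎

### A.2 Cycles with Irregular Readouts

A direct sum of identical cycles of length $s$ is no harder than one of them, because all copies are corrupted at the same times. To obtain $\log d$ in place of $\log s$, we give different coordinates different schedules.

**Lemma A.2.** *Suppose $s\ge k^3$, $d\ge ks$ and $\delta<1/(32K)$, where $K=e^{1/\eta}$. There is a system with $A$ a permutation matrix and $\mathcal O_s\succeq\mathrm{Id}$ for which no $T\le(k-1)s$ suffices.*

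*Proof.* **The system.** Let $g=s-k^2\ge2k^2$ and $n=kg$, so that $(k-1)s\le n\le d$. We take the horizon to be $n$. For $1\le l\le\lfloor d/n\rfloor$ and $j\in\mathbb Z_k$, choose an offset $u_{lj}\in\{0,\dots,k^2-1\}$, and let
$$U^l=\{jg+u_{lj}:j\in\mathbb Z_k\}\subset\mathbb Z_n.$$
Index $d'=n\lfloor d/n\rfloor\ge d/2$ of the coordinates by pairs $i=(l,c)$ with $c\in\mathbb Z_n$. Set $(Ax)_{l,c}=x_{l,c+1}$, and let $B$ read the positions $(l,c)$ with $-c\in U^l$. The remaining coordinates are fixed by $A$ and are always read.

Coordinate $i=(l,c)$ of $x^*_0$ is read exactly at the $k$ times in $U_i:=U^l+c$. The cyclic gaps in this set are less than $s$, so $\mathcal O_s\succeq\mathrm{Id}$.

**Choosing the offsets.** Take the offsets independent and uniform, and fix $i=(l,c)\ne i'=(l',c')$. Since $g\ge2k^2$, there is at most one representation $c'-c\equiv rg+z\pmod n$ with $r\in\mathbb Z_k$ and $|z|<k^2$. If there is none, or if $l=l'$ and $r=0$, then $U_i$ and $U_{i'}$ are disjoint.

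Otherwise $|U_i\cap U_{i'}|$ counts the $j$ for which $u_{l,j+r}-u_{l'j}=z$. View these $k$ equations as edges between offsets. They form a loopless multigraph of maximum degree two, so any $b$ of them contain a forest with at least $b/2$ edges. Hence any $b$ of the equations hold together with probability at most $(k^2)^{-b/2}$. Expanding over subsets of the equations,
$$\mathbb E\,\eta^{-|U_i\cap U_{i'}|}\le\mathbb E\,(1+1/\eta)^{|U_i\cap U_{i'}|}\le\big(1+1/(\eta k)\big)^k\le K.$$
Fix offsets for which $\sum_{i\ne i'}\eta^{-|U_i\cap U_{i'}|}\le K(d')^2$.

**Counting ties.** Call $i$ *tied* if $|S\cap U_i|=k/2$. Let $N(S)$ be the number of tied coordinates, so that $\lambda:=\mathbb EN=d'p>32\delta$. Each configuration of $S$ on $U_i\cap U_{i'}$ has probability at least $\eta^{|U_i\cap U_{i'}|}$. So $i$ and $i'$ are both tied with probability at most $p^2\eta^{-|U_i\cap U_{i'}|}$. It follows that $\mathbb EN^2\le\lambda+K\lambda^2$.

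Give each pair $(S,i)$ with $i$ tied the mass $\Pr[S]$. The total mass is $\lambda$. Let $N_0=4(1+K\lambda)$. By Markov's inequality, the pairs with $N(S)>N_0$ have mass at most $\lambda/4$. The involution $(S,i)\mapsto(S\triangle U_i,i)$ preserves $|S|$, and hence preserves mass. Call a pair *good* if both $N(S)$ and $N(S\triangle U_i)$ are at most $N_0$. The good pairs are closed under the involution and have mass at least $\lambda/2$.

**The attack.** Given $S$, the adversary selects at most one coordinate, choosing each $i$ for which $(S,i)$ is good with probability $1/N_0$. It negates the readings of that coordinate at the times in $S\cap U_i$, and changes nothing else. An attack occurs with probability at least $\lambda/(2N_0)$.

Let $x^{(i)}$ be $x$ with coordinate $i$ negated. The outcomes $(x,S,i)$ and $(x^{(i)},S\triangle U_i,i)$ are equally likely and produce identical measurements. So every estimator fails with probability at least
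$$\frac\lambda{4N_0}=\frac{\lambda}{16(1+K\lambda)}\ge\frac1{32}\min(\lambda,1/K)>\delta.\qquad∎$$
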